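# Learned ISTA Is Complete for Sparse Coding, and Error-based Thresholding Makes It Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what weight-coupled learned ISTA (LISTA) and its variant with error-based thresholding (EBT-LISTA) can recover with the best choice of parameters. On integer dictionaries, both architectures can match any polynomial-size decoding circuit at polynomial size. They differ in exactness. With shared thresholds, no finite network recovers all sparse vectors. With error-based thresholds, a finite network does so whenever the dictionary is injective on them. We characterize the size of the smallest such network up to a polynomial, provided that the rank exceeds twice the sparsity $s$ by an absolute constant. In particular, EBT-LISTA of polynomial size recovers every real $s$-sparse vector with zero error, from $2s+O(1)$ designed measurements or from $O(s\log(en/s))$ random sign measurements.

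## 1. Introduction

Sparse coding asks for a vector $x^\star\in\mathbb R^n$ with at most $s$ nonzero entries, given $y=Ax^\star$ and a dictionary $A\in\mathbb R^{m\times n}$ with $m<n$. LISTA [1] turns the steps of iterative shrinkage into the layers of a network and trains their parameters. Its thresholds are shared by all inputs. Li, Wu, Guo and Zhang [2] proposed error-based thresholding (EBT), which makes each threshold proportional to the current back-projected residual.

The guarantees for these networks in [2, 3, 4] are linear rates under a coherence condition. When $n\ge2m$, that condition forces $s=O(\sqrt m)$, although $2s$ measurements can determine $x^\star$. Two questions remain. The first, raised for unfolded networks by Xin et al. [5], is how much such a network can recover with the best weights. The second motivates [2]: can error-based thresholds achieve something that no choice of shared thresholds can? A comparison of upper bounds cannot settle it.

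We answer both questions without changing either architecture.

- **Completeness.** Either network reaches a given accuracy at polynomial size if and only if some Boolean circuit does.
- **Exactness.** EBT-LISTA can reach zero error on every dictionary for which the problem has unique solutions. LISTA cannot do so on any overcomplete dictionary.
- **The cost of exactness.** When the rank is at least $2s+O(1)$, zero error at polynomial size is equivalent to efficient approximate decoding together with one arithmetic condition. Vandermonde and random sign dictionaries satisfy both.

These are results on expressive power in the noiseless case. Our weights have polynomially many bits and can be exponentially large. We do not claim that training finds them.

## 2. Preliminary Knowledge

Let $\mathrm{sh}_b(x)=\mathrm{sign}(x)(|x|-b)_+$ and $\mathrm{clip}_b(x)=x-\mathrm{sh}_b(x)$, applied entrywise. Both networks start from $x^{(0)}=0$ and use the coupled update of [3]:

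$$x^{(t+1)}=\mathrm{sh}_{b^{(t)}}\big(x^{(t)}+U^{(t)}(y-Ax^{(t)})\big),\qquad 0\le t<d. \tag{1}$$

In LISTA, $b^{(t)}\ge0$ is a parameter. In EBT-LISTA [2], the parameter is $\rho^{(t)}\ge0$, and

$$b^{(t)}=\rho^{(t)}\,\|U^{(t)}(y-Ax^{(t)})\|_\phi . \tag{2}$$

Our results hold for each $\phi\in\{1,2,\infty\}$. A layer with $b^{(t)}=0$ or $\rho^{(t)}=0$ is called *linear*. Every layer is odd in $(x,y)$, and EBT layers are also positively homogeneous.

Networks are evaluated in exact real arithmetic. The *size* of a network with rational parameters is their total bit length, which also bounds the depth.

We write $\|\cdot\|$ for the $\ell_\infty$ norm, $A_i$ for the $i$-th column of $A$, and $\Sigma_s$ for the set of $s$-sparse vectors, where $s\ge1$. We call $A$ *identifiable* if it is injective on $\Sigma_s$. Equivalently, any $2s$ columns are independent, so $\operatorname{rank}A\ge2s$.

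Statements about size concern integer dictionaries, which cover rational ones after scaling. The total bit length of $A$ is $\langle A\rangle$. The symbol $\mathrm{poly}$ denotes a polynomial with absolute degree and coefficients.

**Definition 1.** A *coarse decoder* is a Boolean circuit, with inputs and outputs in fixed-point binary, that has the following property for some precision $p$. Whenever $x\in\Sigma_s$, $\|x\|\le1$, $\tilde y\in2^{-p}\mathbb Z^m$ and $\|\tilde y-Ax\|\le2^{-p}$, it maps $\tilde y$ to a vector within $1/4$ of $x$. Let $N(A,s)$ be the least number of gates of a coarse decoder, counting inputs and outputs.

**Definition 2.** For an identifiable integer dictionary, the *denominator* $Q(A,s)$ is the least positive integer $Q$ such that
$$x\in\Sigma_s,\quad Ax\in\mathbb Z^m\quad\Longrightarrow\quad Qx\in\mathbb Z^n .$$

By the Smith normal form, $Q(A,s)$ is the least common multiple of the invariant factors of all column submatrices $A_T$ with $|T|\le s$.

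## 3. Methods

The update (1) has no bias and no spare neurons. It sees $y$ only through the residual, and it shrinks every coordinate by the same amount. We nevertheless use it as a programmable machine, with the residual as working memory.

Deleting dependent rows does not change the available layers, so here we assume that $A$ has rank $m$. A *chart* is a matrix $V\in\mathbb R^{n\times m}$ with $AV$ invertible. In a chart, every iterate has a unique decomposition

$$x=z+Vu,\qquad Az=y,\qquad u=-(AV)^{-1}(y-Ax). \tag{3}$$

We call $z$ the *feasible estimate* and the $m$ entries of $u$ the *registers*.

**Linear instructions.** By (3), a linear layer can add any linear function of $u$ to $x$. Suppose that $AZ=0$ and that $V'$ is another chart. Adding $(Z+V'G-V)u$ performs
$$(z,u)\leftarrow(z+Zu,\;Gu)$$
and switches to the chart $V'$.

Fix a set $B$ of $m$ independent columns. For $a\notin B$, let $k_a\in\ker A$ have entry $1$ at $a$ and $0$ at the other indices outside $B$. We start in the chart formed by the coordinate vectors in $B$. Then $z$ is supported on $B$ and $u=-A_B^{-1}y$. Our programs move $z$ to $x^\star$ along the vectors $k_a$ and finish with $u\leftarrow0$, which outputs $z$.

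**Shrinking.** LISTA performs $x\leftarrow\mathrm{sh}_b(x)$ for any constant $b$ by taking $U=0$. EBT-LISTA performs it with $b=\|Lu\|_\phi$, for any linear map $L$ into $\mathbb R^n$, as follows. Choose $j\in\{1,\dots,m+1\}$ such that $I-j(AV)^{-1}AL$ is invertible. A linear layer subtracts $jLu$. The old $u$ is a linear function of the new residual, so the next layer can add $jLu$ back, with $\rho=1/j$.

In a suitable chart, shrinking acts on just two registers.

**Lemma 1 (Gate).** *Let $A$ be an integer matrix of rank $m\ge4$ with no zero column. Fix an index $i$, three distinct registers $\xi,f,g$, and a rational linear form $\lambda$ in the other registers. There is a constant $C$, and a chart for each integer $K\ge1$, in which shrinking by $b$ from a state with $f=g=0$ has the following effect.*

*(a) In all cases, $(z,u)$ changes by at most $Cb$, and afterwards $|f|\le3b$.*

*(b) If $K|\xi|\ge C(\|z\|+\|u\|+b)$, then*
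$$f=b\,\mathrm{sign}(\xi),\qquad g=\mathrm{clip}_b\big(z_i+\lambda(u)\big),$$
*and nothing else changes.*

*The constant $C$ does not depend on $K$, and $\log C$ is polynomial in the bit lengths of $A$ and $\lambda$. The bit length of the chart is polynomial in these and $\log K$.*

A *gate* clears $f$ and $g$, switches to this chart, and shrinks. We call $\xi$ its *reference*, and we call the gate *exact* when the conclusion of (b) holds. With EBT and a positive reference, the choice $b=|\ell(u)|$ gives $f=|\ell(u)|$. Thus the threshold itself computes absolute values, while $g$ reads the feasible estimate.

The main obstacle is that every register is an odd continuous function of $x^\star$. For $s\ge2$, every reference therefore vanishes on some nonzero signal, and gates can fail near that signal. We handle this by voting in Theorem 2 and by switching off unreliable stages in Theorem 3.

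## 4. Theoretical Analysis

All proofs are in Appendix B. Throughout, $c_0$ is an absolute constant.

### 4.1. Shared and error-based thresholds on arbitrary dictionaries

We begin with a limitation of shared thresholds that holds even without weight coupling.

**Lemma 2 (Shared thresholds are never exact).** *Consider any finite network $x^{(t+1)}=\mathrm{sh}_{b^{(t)}}(W^{(t)}x^{(t)}+U^{(t)}y)$ with constant thresholds and $x^{(0)}=0$. For some $i$, every sufficiently small multiple $x^\star$ of $e_i$ satisfies*
$$\|x^{(d)}-x^\star\|_2\ge\sqrt{1-m/n}\;\|x^\star\|_2 .$$

**Theorem 1 (Exact recovery by EBT-LISTA).** *Let $A$ be any real dictionary. Some EBT-LISTA network satisfies $x^{(d)}=x^\star$ for all $x^\star\in\Sigma_s$ if and only if $A$ is identifiable. In that case, depth $2\binom ns$ suffices.*

The separation has a simple cause. Once an EBT network reaches $x^\star$, all later thresholds vanish, so it can try supports one after another without losing a correct answer. The rest of the paper replaces this exhaustive search by efficient constructions.

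### 4.2. Completeness of both architectures

**Theorem 2 (Completeness).** *Let $A$ be an identifiable integer dictionary of rank at least $c_0$. For every integer $q\ge1$, there are networks of size $\mathrm{poly}(\langle A\rangle,N(A,s),q)$ with these guarantees:*

- *LISTA: $\|x^{(d)}-x^\star\|\le2^{-q}$ for all $x^\star\in\Sigma_s$ with $\|x^\star\|\le1$.*
- *EBT-LISTA: $\|x^{(d)}-x^\star\|\le2^{-q}\|x^\star\|$ for all $x^\star\in\Sigma_s$.*

*Conversely, if a network of size $M$ has either guarantee with $q=3$, then $N(A,s)\le\mathrm{poly}(\langle A\rangle,M)$.*

Neither incoherence nor the success of $\ell_1$ minimization is required. Any efficient decoder, including an algebraic one, can be compiled into the parameters of (1).

The theorem also limits what lower bounds one can expect to prove. Finding a sparse vector consistent with $\tilde y$ is an NP search problem. Hence a superpolynomial lower bound on the size that LISTA needs for constant accuracy, on any family of such dictionaries, would imply $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

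### 4.3. Exact recovery at polynomial size

A circuit sees finitely many bits of $y$, whereas the nonzero entries of $x^\star$ are arbitrary reals with arbitrarily large ratios. Our main result shows that EBT can still turn a coarse decoder into an exact one.

**Theorem 3 (The size of exact networks).** *Let $A$ be an identifiable integer dictionary of rank at least $2s+c_0$. Let $M(A,s)$ be the least size of an EBT-LISTA network with $x^{(d)}=x^\star$ for all $x^\star\in\Sigma_s$. Then*
$$M(A,s)\le\mathrm{poly}\big(\langle A\rangle,\,N(A,s),\,\log Q(A,s)\big),$$
$$N(A,s)+\log Q(A,s)\le\mathrm{poly}\big(\langle A\rangle,\,M(A,s)\big).$$
*If the first layer may use support selection [3], passing one entry of largest magnitude unchanged, then the upper bound holds whenever the rank is at least $c_0$.*

For $\phi=1$, an EBT layer is a small bias-free ReLU network. The upper bound therefore also gives exact ReLU decoders of the same size, up to a polynomial.

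## 5. Examples

We apply the theorems to a designed family and a random family of dictionaries.

**Corollary 1 (The information-theoretic limit).** *Let $A=(i^k)_{0\le k<m,\,1\le i\le n}$.*

- *If $m=2s+c_0$, an EBT-LISTA network of size $\mathrm{poly}(n)$ recovers every $x^\star\in\Sigma_s$ exactly.*
- *If $m=2s\ge c_0$, the same holds with one support-selection layer. Without that layer, both guarantees of Theorem 2 hold at size $\mathrm{poly}(n,q)$.*

No decoder can recover all of $\Sigma_s$ when $m<2s$.

**Corollary 2 (Random dictionaries).** *There are absolute constants $C,c>0$ with the following property. Let $A$ have independent uniform $\pm1$ entries, with $m\ge Cs\log(en/s)$. With probability at least $1-e^{-cm}$, some EBT-LISTA network of size $\mathrm{poly}(n)$ recovers every $x^\star\in\Sigma_s$ exactly.*

## 6. Conclusion

Up to polynomial overhead, weight coupling and soft thresholding place no restriction on which sparse coding problems can be solved approximately. Error-based thresholds add scale invariance and exact termination. For rank at least $2s+c_0$, the cost of exact termination is governed by $N(A,s)$ and $Q(A,s)$.

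Three questions remain open. The networks (1) are Lipschitz, but our bounds on their noise amplification are exponential, and we do not know how far this can be reduced. We do not know whether the additive constant in Theorem 3 is needed without support selection. Finally, we do not know whether $\log Q(A,s)$ can be superpolynomial when $N(A,s)$ is polynomial.

## Appendix A. Related Works

The use of a threshold above the current error to exclude false positives comes from the convergence proofs in [3, 2]. Liu et al. [4] showed that linear convergence is optimal within a class of parameters that avoid false positives and satisfy a singular value condition. HyperLISTA [6] obtains superlinear convergence on incoherent dictionaries by adding momentum and instance-dependent parameters. Xin et al. [5] showed that learned weights enlarge the class of dictionaries that unfolded hard thresholding can handle.

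Among other architectures, the networks of [7] converge exponentially under a robust null space property. Bamberger, Heckel and Krahmer [8] showed that bias-free ReLU networks with two hidden layers can reach any relative accuracy, without a polynomial bound on the width. We know of no earlier polynomial-size ReLU or shrinkage network that has zero error on all of $\Sigma_s$ for a dense random dictionary.

Several of our tools are standard. Storing bits in one real number and extracting them goes back to [9, 10]. Shifted copies are used in [11] to remove the regions where digitization fails. Corollary 1 uses a finite-precision form of Prony's method [13, Section 2.2]. Corollary 2 uses an elementary case of the study of ranks modulo all primes in [14].

## Appendix B. Proofs

### B.1. Proof of Lemma 1

Extend $A_i$ to a basis of columns. Choose $w$ orthogonal to $A_i$ and with inner product $1$ with the other basis columns. Then $v=A^Tw$ has $v_i=0$ and at least three nonzero entries.

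Set $\sigma_i=0$. For $j\ne i$, choose $\sigma_j=\pm1$ with $\sigma_jv_j\ge0$. Then reverse the sign at one index where $|v_j|$ takes its smallest nonzero value. This gives
$$\langle v,\sigma\rangle\ge\|v\|_1/3 .$$

Let $\mathcal E=\{x:x_i=0,\ \langle v,x\rangle=0\}$. The products $\sigma_jv_j$ take both signs, so $\mathcal E$ contains a vector $\kappa$ with $\sigma_j\kappa_j>0$ for all $j\ne i$. Also, $A\mathcal E+\mathrm{span}(A_i)=w^\perp$. After perturbing $\kappa$ within $\mathcal E$ and scaling, we may assume that $\sigma_j\kappa_j\ge1$ and $A\kappa\notin\mathrm{span}(A_i)$.

Assign the columns $K\kappa$, $-\sigma$ and $-e_i$ of $V$ to the registers $\xi$, $f$ and $g$. For the other $m-3$ columns, choose vectors in $\mathcal E$ whose images complete $A_i,A\kappa$ to a basis of $w^\perp$. Then add multiples of $e_i$ to these columns so that $(Vu)_i=\lambda(u)-g$. Since $A\sigma\notin w^\perp$, this is a chart. All choices can be made with polynomial bit length, by Cramer's rule.

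Shrinking subtracts $c=\mathrm{clip}_b(x)$, where $\|c\|\le b$. By (3),
$$\Delta u=-(AV)^{-1}Ac,\qquad \Delta z=-c-V\Delta u .$$
Compared with $K=1$, the only difference is that $\Delta\xi$ is divided by $K$. This proves the first bound in (a). The vector $v$ is orthogonal to $\Delta z$ and to all columns of $V$ except $-\sigma$. Hence $\Delta f=\langle v,c\rangle/\langle v,\sigma\rangle$, which proves the second bound.

Under the hypothesis of (b), with $C$ large enough, the term $K\kappa_j\xi$ dominates $x_j$ for every $j\ne i$. Therefore
$$c=b\,\mathrm{sign}(\xi)\,\sigma+\mathrm{clip}_b\big(z_i+\lambda(u)\big)\,e_i .$$
Subtracting this vector changes only $f$ and $g$, by the stated amounts. ∎

### B.2. Proofs of Lemma 2 and Theorem 1

**Lemma 2.** By induction, each iterate is a linear function of $y$ near $y=0$. Indeed, a layer with zero threshold is linear, and a layer with positive threshold outputs zero near $y=0$. Thus $x^{(d)}=RAx^\star$ for a fixed matrix $R$ and all small $x^\star$. Since $\operatorname{rank}(RA)\le m$, we have $\|I-RA\|_F^2\ge n-m$. Some column of $I-RA$ therefore has squared norm at least $1-m/n$. ∎

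**Theorem 1.** Identifiability is clearly necessary. If it holds, compactness gives $c>0$ with $\|A^TAe\|_\phi\ge c\|e\|$ for all $2s$-sparse $e$. For each $s$-element set $T$ in turn, use two layers:

1. $U=A^T$ and $\rho=1+1/c$.
2. $U=A_T^+$, padded with zero rows, and $\rho=0$.

Suppose that $e=x-x^\star$ is $2s$-sparse before the first layer. Outside $\operatorname{supp}(x^\star)$, the input to the shrinkage has magnitude at most $\|e\|+\|A^TAe\|\le b$. So the output is supported in $\operatorname{supp}(x^\star)$. The second layer changes only entries in $T$, and the error is again $2s$-sparse.

When $T\supseteq\operatorname{supp}(x^\star)$, the second layer outputs $x^\star$. The residual is then zero, and every later layer keeps $x^\star$. ∎

### B.3. Tools for Theorems 2 and 3

We first fix an integer matrix $\Lambda$ with $s$ rows and polynomial bit length such that

$$\|\Lambda Ax\|\ge2\|x\|\qquad(x\in\Sigma_s). \tag{4}$$

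To see that it exists, note that $\prod_{|T|=s}\det(\Lambda A_T)$ is a nonzero polynomial in $\Lambda$ of degree at most $s2^n$. It is therefore nonzero at some point with entries in $\{0,\dots,s2^n\}$. Cramer's rule and a rescaling give (4).

**Lemma 3 (Refinement).** *For each $q$, there is a circuit of size $\mathrm{poly}(\langle A\rangle,N(A,s),q)$ with the following property. Let $x\in\Sigma_s$ and $\|x\|\le1$. Given $Ax$ to within $2^{-p-q-1}$, the circuit returns $\hat x$ with $\operatorname{supp}(\hat x)\subseteq\operatorname{supp}(x)$ and $\|\hat x-x\|\le2^{-q}$.*

**Proof.** Run the coarse decoder and delete the output entries of magnitude at most $1/4$. The result $x'$ is supported in $\operatorname{supp}(x)$ and satisfies $\|x-x'\|\le1/2$. Hence $2(x-x')$ is again an admissible signal. Repeat $q$ times, and sum the results with the corresponding weights. The input error doubles at each step and stays at most $2^{-p-1}$. Rounding a copy of the input for the coarse decoder adds at most $2^{-p-1}$. ∎

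For integers $P,J\ge1$, define
$$\delta=2^{-P}/(8J),\qquad G_j=2^{-P}(\mathbb Z+j/J)\quad(1\le j\le J).$$
Every real number is within $3\delta$ of at most one of these grids. A *comparator* is an instruction that returns $\mathrm{sign}(v)$ whenever its input satisfies $|v|\ge\delta$.

**Lemma 4 (Circuits in few registers).** *Let $w_1,\dots,w_k\in[-H,H]$. Suppose that we have the constant $1$, linear instructions, and comparators. The input of a comparator may be a linear form in the registers, possibly plus one $w_i$.*

*For any $j$ and any Boolean circuit, a program with $O(1)$ registers locates the $w_i$ in $G_j$ by binary search and evaluates the circuit on the resulting approximations. Its length is polynomial in $k$, $P$, $\log H$ and the circuit size, and each output bit is available on demand. The program is correct if all comparator inputs in the searches have magnitude at least $\delta$. If all $w_i$ have distance at least $\delta'\ge\delta$ from $G_j$, these magnitudes are at least $\delta'$.*

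**Proof.** Store all bits found so far as one integer in one register. To read a bit, copy that register and remove leading bits by comparisons with half-integers. A Boolean gate is one more such comparison, and appending its value is a linear instruction.

The current point of a binary search is a linear form in the earlier answers and is kept in another register. As long as the earlier comparisons were correct, the next comparator input is $w_i$ minus a point of $G_j$. ∎

Below, *work registers* are the $O(1)$ registers used for intermediate values. Each instruction costs $O(1)$ layers. Since all layers are odd, a run with a negative reference is the mirror image of a run with a positive reference and signal $-x^\star$. We therefore describe programs for a positive reference.

### B.4. Proof of Theorem 2

**Setup.** Load $\nu=\Lambda y$ into $s$ registers. The construction uses $s+O(1)$ registers in total. These are available because the rank is at least $\max(2s,c_0)$.

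For LISTA, put $\omega=1$. For EBT-LISTA, put $\omega=\|\nu\|_\phi$ and use homogeneity to assume that initially $\omega=1$. The case $y=0$ is trivial. Every gate has threshold $\beta\omega$, where $\beta>0$ is a small constant. Its outputs are used only through $f/\beta$ and $g/\beta$, and $\omega$ plays the role of the constant $1$.

The persistent data are $z$, $\nu$, a scalar estimate $\zeta$, and a vote. By Lemma 1(a), each gate disturbs them by at most $C\beta\omega$. We call the total disturbance the *drift*. Neither $C$ nor the number of gates depends on $\beta$ or $K$. So a choice $\beta=2^{-\mathrm{poly}}$ makes the drift, including that of $\omega$, smaller than every tolerance below. In particular, $\|x^\star\|\le\omega$ throughout, using (4) in the EBT case. We choose $K=2^{\mathrm{poly}}$ last.

**Search.** Fix $a\notin B$ and let $\eta_t=0.9^t$. We will construct a test whose output $\chi$ always satisfies $|\chi|\le3\omega$, and such that

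$$\chi=\omega\,\mathrm{sign}(\zeta-x_a^\star)\qquad\text{if }|\zeta-x_a^\star|\ge\eta_t. \tag{5}$$

Start from $\zeta=0$ and repeat $\zeta\leftarrow\zeta-\eta_t\chi$. Suppose that $|\zeta-x_a^\star|\le5\eta_t$. Whether or not (5) applies, the next error is at most $4\eta_t$ up to drift, and hence at most $5\eta_{t+1}$.

After $O(q)+\mathrm{poly}(\langle A\rangle)$ steps, write $z\leftarrow z+\zeta k_a$. Do this for every $a\notin B$. Initially $z_a=0$, so each $z_a$ ends close to $x_a^\star$. The identity
$$z-x^\star=\sum_{a\notin B}(z_a-x_a^\star)k_a$$
gives the required accuracy. In the EBT case, the normalization implies $\|x^\star\|\ge2^{-\mathrm{poly}(\langle A\rangle)}$, so we also get the relative bound. Since $|\chi|\le3\omega$ always, $z$ and $\zeta$ stay bounded by some $H=2^{\mathrm{poly}(\langle A\rangle)}$.

**Test.** Clear the vote and run $J=20n+1$ trials. Trial $j$ clears the work registers and uses the reference
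$$\xi=\zeta+\sum_{l=1}^s j^l\nu_l .$$

Exact gates provide what Lemma 4 needs, in units of $\omega$. The output $f/\beta$ is the constant. The output $g/\beta$ is a comparator for $z_i+\lambda(u)$, since we may take $\beta\le\delta$. Taking $\lambda=2(H+1)\ell/\delta$ gives a comparator for a form $\ell(u)$ alone.

The trial digitizes $z$ and $\zeta$ on $G_j$. Its circuit approximates $Az=y$, decodes it by Lemma 3, and compares the $a$-th entry with $\zeta$. Choose the precisions so that both compared numbers are accurate to within $\eta_t/4$. Use the result $\pm\omega$ as the reference of one more gate, and add that gate's output $f/\beta$ to the vote. By Lemma 1(a), this contribution has magnitude at most $3\omega$ even if the trial fails.

Now suppose that $|\zeta-x_a^\star|\ge\eta_t$. By (4), and allowing for drift, one of $\zeta,\nu_1,\dots,\nu_s$ has magnitude at least $\eta_t/3$. The reference is a polynomial in $j$ with these coefficients. By interpolation, it has magnitude at least $2^{-\mathrm{poly}}$ for all but at most $s$ values of $j$. For the remaining values, a large $K$ makes the gates with this reference exact.

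At most $2(n+1)$ grids come within $3\delta$ of one of the numbers $\pm z_i,\pm\zeta$. On the other grids, the distance stays at least $\delta$ despite the drift. Hence at most $s+2n+2\le5n$ trials fail.

Up to drift, the vote in the correct direction is thus at least $(15n+1)-3\cdot5n=1$. A final gate with the vote as its reference returns $\chi=f/\beta$. This output satisfies (5), and $|\chi|\le3\omega$ holds in all cases.

**Converse.** Each layer of a network of size $M$ is $2^{\mathrm{poly}(\langle A\rangle,M)}$-Lipschitz in $(x,y)$ and maps zero to zero. Fixed-point arithmetic with polynomially many bits therefore evaluates the network to within $1/8$ from a sufficiently accurate $\tilde y$. This is a coarse decoder. ∎

### B.5. Proof of Theorem 3

Write $h=z-x^\star\in\ker A$ and $Q=Q(A,s)$. In this proof, every threshold is the absolute value of a linear form in the work registers. Exact gates with a positive reference compute absolute values, and hence minima, maxima and clipping. They also read $\mathrm{clip}_b(z_i)$.

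#### Step 1: An exact program, assuming exact gates

For $|T|\le s$, the invariant factors of $A_T$ divide $Q$. The Smith normal form and its unimodular multipliers can be computed in polynomial time [12]. They give a matrix $L_T\in Q^{-1}\mathbb Z^{n\times m}$ with $L_TAx=x$ for all $x$ supported on $T$. Put $F_T=I-L_TA$. The columns of $F_T$ indexed by $T$ vanish, and $F_Th=h$.

Let $D(z)$ be the $\ell_1$ distance from $z$ to $\Sigma_s$. It can be computed with $O(n^2)$ instructions and $O(1)$ registers from the formula
$$D(z)=\max_j\Big(\sum_i\min(|z_i|,|z_j|)-s|z_j|\Big).$$
The maximum is attained at an entry of $s$-th largest magnitude.

Let $E=\max_{a\notin B}|h_a|$. Choose $H\ge n$, with $\log H\le\mathrm{poly}(\langle A\rangle,\log Q)$, such that

$$\|h\|\le HE,\qquad 2\|h\|\le HD(z),\qquad \|F_Tx\|\le H\|x\|\ \text{ for all }T,x. \tag{6}$$

To obtain the middle bound, note that $h$ has $\ell_1$ norm at most $D(z)$ outside a set of $2s$ indices. The corresponding columns are independent and $Ah=0$, so Cramer's rule applies.

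**Lemma 5 (Exact program).** *There is a program of polynomial size, with $O(1)$ work registers and an input register $W\ge0$, that has the following properties when its gates are exact.*

*(i) If initially $W\ge\|x^\star\|+H\|h\|$, it ends with $z=x^\star$.*

*(ii) For every $W$, it multiplies $\|h\|$ by at most a constant $C_1=2^{\mathrm{poly}}$. In particular, it preserves $z=x^\star$.*

**Proof.** Let $\epsilon=H^{-4}/2$. Let $\mathrm{tail}(t)$ be the largest member of $\{0,|x_1^\star|,\dots,|x_n^\star|\}$ that is at most $t$. We first describe an update of one coordinate $a\notin B$.

*Choosing the scale.* Compute $\tau=HD(\mathrm{clip}_W(z))$. Always $\tau\le Hn\|h\|\le H^3E$. The rest of the update uses $\tau$ in place of the constant $1$, with comparator $v\mapsto\mathrm{clip}_\tau(v/\delta)$, and makes no use of $W$. All its values, including the final change of $z$, are therefore at most $2^{\mathrm{poly}}\tau$. Since there will be polynomially many updates, this proves (ii).

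For (i), suppose that $W\ge\|z\|$. Then $\tau\ge2\|h\|$ by (6), and we may assume $\tau>0$.

*Finding the visible support.* Put $c=\mathrm{clip}_\tau(z)$ and $e=c-h$. If $|z_i|\le\tau$, then $e_i=x_i^\star$. Otherwise, $x_i^\star\ne0$ and $|e_i|\ge\tau/2$. Hence
$$\operatorname{supp}(e)=\operatorname{supp}(x^\star),\qquad \|e\|\le2\tau,\qquad Ae=Ac .$$

Run $J=n+1$ trials with $z$ fixed. Trial $j$ digitizes $c/\tau$ on $G_j$. Its circuit applies Lemma 3 to the signal $e/(2\tau)$ and obtains $e$ to within $\epsilon\tau$. Let $T$ be the support of the result. In a correct trial,
$$\{i:|x_i^\star|>\epsilon\tau\}\subseteq T\subseteq\operatorname{supp}(x^\star).$$

*Computing a candidate.* The circuit outputs the binary digits of the positive and negative parts of row $a$ of $QF_T$. For $i\in T$, these digits are zero. For $i\notin T$, we have $|z_i|\le\epsilon\tau+\tau/2\le\tau$. So the product of a digit $\beta\in\{0,1\}$ with $z_i$ is exactly $\mathrm{clip}_{\beta\tau}(z_i)$, which one gate reads.

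Summing these products with fixed rational weights gives the candidate $v=(F_Tz)_a$ exactly. Since $F_Tz=h+F_Tx^\star$,

$$|v-h_a|\le H\,\mathrm{tail}(\epsilon\tau),\qquad |v|\le\tau. \tag{7}$$

*Combining the trials.* Let $\mu$ be the least magnitude of a comparator input in the binary searches of a trial, and put $\gamma=(\mu-\delta\tau)_+/\delta$. Start with $\bar v=0$, and after each trial set
$$\bar v\leftarrow\bar v+\mathrm{clip}_\gamma(v-\bar v).$$

If $\gamma>0$, the trial is correct. So $\bar v$ moves only towards correct candidates, and it never overshoots. Some grid has distance at least $3\delta$ from all $n$ entries of $c/\tau$. For that grid, $\gamma\ge2\tau$, and $\bar v$ becomes equal to the candidate. From then on, $\bar v$ satisfies (7).

Now write $z\leftarrow z-\bar vk_a$. This changes no other coordinate outside $B$, and it leaves
$$|h_a|\le H\,\mathrm{tail}\big(E/(2H)\big)\le E/2,$$
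where $E$ is the value before the update. Thus $E$ never increases, and the condition $W\ge\|z\|$ persists.

*Termination.* A sweep updates every $a\notin B$. Let $E_k$ be the value of $E$ after $k$ sweeps, and put $t_k=\mathrm{tail}(E_k/(2H))$. Then
$$E_{k+1}\le Ht_k,\qquad t_{k+1}\le t_k/2 .$$
The function $\mathrm{tail}$ takes at most $s$ positive values. Therefore $t_s=0$ and $E_{s+1}=0$. The program consists of $s+1$ sweeps. ∎

#### Step 2: Removing the assumption of exact gates

By homogeneity, assume that $\nu^0=\Lambda y$ has $\|\nu^0\|=1$. Then $\|x^\star\|\le1/2$ by (4). Load two copies of $\nu^0$, called $\nu$ and $\alpha$. Together with the work registers, this uses $2s+O(1)$ registers.

Let $\theta=1/(8s)$, and let $\Gamma$ be a constant chosen below. For $j=1,\dots,s$, stage $j$ uses the reference $\nu_j$ and proceeds as follows.

1. Clear the work registers and set $W=\Gamma\alpha_j$.
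2. Run the program of Lemma 5.
3. For each $l>j$, compute $d_l=\mathrm{clip}_W(z_1+\alpha_l)-\mathrm{clip}_W(z_1)$, and set $\alpha_l\leftarrow\alpha_l-\mathrm{clip}_{\theta W/\Gamma}(d_l)$.

Suppose that the gates are exact and that $\alpha_j$ has the sign of $\nu_j$. Then $d_l$ lies between $0$ and $\alpha_l$. So item 3 moves $\alpha_l$ towards zero, without overshooting, by at most $\theta|\alpha_j|$. If also $|W|\ge|z_1|+|\alpha_l|$, item 3 is exactly soft thresholding by $\theta|\alpha_j|$.

Whether or not the gates are exact, Lemma 1(a) bounds the effect of each instruction after item 1 by a constant times the size of the work registers. Consequently,

$$\text{stage }j\text{ changes }(z,\nu,\alpha)\text{ by at most }C_2|\alpha_j|, \tag{8}$$

and the work registers obey the same bound. Here $C_2=2^{\mathrm{poly}}$ depends on $\Gamma$ but not on $K$.

Choose the constants in the following order.

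- Let $R_0$ bound the initial $\|h\|$. Put $R=C_1^s(R_0+s)$ and $\Gamma=2(3+HR)$.
- Put $\eta_j=(3C_2+1)^j\eta_0$, with $\eta_0>0$ chosen so that $\eta_s=\theta/6$.
- Take $K$ large enough that every gate whose reference has magnitude at least $\eta_0$ is exact. This is possible because (8) bounds all states independently of $K$.

All these constants have polynomial bit length.

We claim that after stage $j$, every $l>j$ satisfies

$$|\nu_l-\nu_l^0|\le\eta_j,\qquad \operatorname{dist}\big(\alpha_l,[0,\nu_l^0]\big)\le\eta_j,\qquad |\alpha_l-\nu_l^0|\le2j\theta+\eta_j, \tag{9}$$

where $[0,\nu_l^0]$ is the segment between the two numbers. This holds for $j=0$. For the induction step there are two cases.

If $|\alpha_j|\le3\eta_{j-1}$, then (8) gives (9). In this case, $\|h\|$ increases by at most $1$.

Otherwise, (9) at the previous stage shows that $|\alpha_j|\le2$, that $\nu_j$ has the sign of $\alpha_j$, and that $|\nu_j|\ge\eta_0$. The gates are then exact, and the description of item 3 gives (9). In this case, $\|h\|$ is multiplied by at most $C_1$.

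This proves (9). It also shows that $\|h\|\le R$ at the start of every stage.

Now take $j$ with $|\nu_j^0|=1$. At the start of that stage, (9) gives
$$|\alpha_j|\ge1-2s\theta-\eta_s\ge1/2 .$$
Its gates are exact and $|W|\ge3+HR$. By Lemma 5(i), the stage reaches $z=x^\star$. It then soft-thresholds every later $\alpha_l$ by at least $\theta/2\ge3\eta_s$. By (9), each later index $l$ now satisfies one of two conditions:

- $\alpha_l=0$; or
- $\nu_l$ has the sign of $\alpha_l$, and $|\nu_l|\ge\eta_0$.

A stage of the first kind changes nothing, by (8). A stage of the second kind has exact gates. It keeps $z=x^\star$ by Lemma 5(ii), keeps $\nu$, and only moves the later entries of $\alpha$ towards zero. So the alternative persists through all remaining stages. The final instruction $u\leftarrow0$ outputs $x^\star$, which proves the upper bound.

#### Step 3: Support selection

Let $w=A_B^{-1}y$. In the first layer, place $2mw$ on the coordinates in $B$, take $\rho=1$, and pass one largest entry. All other entries become zero.

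In the initial chart, $z$ is unchanged, and the sum of the registers has magnitude between $m\|w\|$ and $3m\|w\|$. Use this sum as the reference, and a large multiple of it as $W$. For large $K$, all gates are exact on every nonzero input. One run of Lemma 5 then suffices, and it needs only $O(1)$ registers.

#### Step 4: The converse

The bound on $N(A,s)$ follows from Theorem 2. For $Q$, let $\Delta\le2^{M(A,s)}$ be a common denominator of the parameters of a smallest exact network.

Suppose that $y$ is an integer vector. The $\phi$-norm of a vector of real algebraic integers is an algebraic integer. Also, each output of $\mathrm{sh}_b(v)$ is $0$ or $v\pm b$. By induction, the entries of $\Delta^{2t}x^{(t)}$ are algebraic integers.

If $y=Ax$ with $x\in\Sigma_s$, then $x$ is rational and $x^{(d)}=x$. Hence $\Delta^{2d}x\in\mathbb Z^n$. This gives $\log_2Q\le2M(A,s)^2$. ∎

### B.6. Proofs of the corollaries

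**Corollary 1.** The dictionary is identifiable and has full row rank. Applying Cramer's rule to its first $s$ rows shows that $Q$ divides $\prod_{i<j}(j-i)$. Thus $\log Q\le\mathrm{poly}(n)$.

It remains to give a coarse decoder. Let $\epsilon=2^{-p}$. By linear programming, find a monic polynomial $f(t)=\sum_{j=0}^sf_jt^j$ such that
$$\sum_j|f_j|\le(n+1)^s,\qquad \Big|\sum_jf_j\tilde y_{k+j}\Big|\le(n+1)^s\epsilon\quad(0\le k<s).$$
One exists: take the monic polynomial vanishing on $s$ nodes that include $\operatorname{supp}(x)$.

Any solution satisfies $|\sum_ix_if(i)i^k|\le2(n+1)^s\epsilon$ for $k<s$. Inverting an $s\times s$ Vandermonde matrix gives $|x_if(i)|\le2^{\mathrm{poly}(n)}\epsilon$ for all $i$.

By Lagrange's formula for the leading coefficient, among any $s+1$ integer nodes there is one with $|f(i)|\ge1/(s+1)$. Let $T$ consist of the $s$ nodes where $|f|$ is smallest. Then $|x_i|\le2^{\mathrm{poly}(n)}\epsilon$ outside $T$. For a suitable $p=\mathrm{poly}(n)$, a rounding of $A_T^+\tilde y$ is within $1/4$ of $x$. Hence $N(A,s)\le\mathrm{poly}(n)$, and Theorems 2 and 3 apply. ∎

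**Corollary 2.** With probability $1-e^{-\Omega(m)}$, the matrix $A/\sqrt m$ has restricted isometry constant at most $1/4$ at order $(c_0+3)s$ [13, Theorem 9.2]. Then $A$ is identifiable and has rank at least $2s+c_0$.

Under this condition, $k$ steps of iterative hard thresholding have $\ell_2$ error at most $2^{-k}\|x\|_2+4\|\tilde y-Ax\|_2/\sqrt m$ [13, Theorem 6.18]. These steps use rational arithmetic, so $N(A,s)\le\mathrm{poly}(n)$.

To bound $Q$, put $m'=\lfloor m/2\rfloor$. Over any field of characteristic other than two, a $k$-dimensional subspace contains at most $2^k$ sign vectors. So a random $m'\times s$ sign matrix has rank below $s$ over that field with probability at most $2^{s-m'}$.

Fix $T$ with $|T|=s$. Except with probability $2^{s-m'}$, the first $m'$ rows of $A_T$ have a nonzero $s\times s$ minor. This minor has magnitude at most $s^s$, and so it has at most $s^2$ prime factors. The matrix $A_T$ has full column rank modulo every other prime. For each odd prime factor, apply the rank bound to the next $m'$ rows, which are independent of the first $m'$.

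A union bound shows that, except with probability
$$\binom ns(1+s^2)\,2^{s-m'}\le e^{-\Omega(m)},$$
every $A_T$ has full column rank modulo every odd prime. All invariant factors are then powers of two of size at most $s^s$. Hence $Q\le s^s$, and Theorem 3 applies. ∎
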